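# Worst-Case Complexity of the Nonmonotone Modified BFGS Algorithm on Quadratic Penalty Functions, with and without Restarts

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nonmonotone modified BFGS algorithm of Amini, Bahrami and Amiri is studied on nonconvex penalty functions $\phi+\frac\kappa2\|c\|^2$. Here $\phi$ is bounded on the initial level set, the derivatives of $\phi$ and $c$ are bounded and Lipschitz continuous, and $c$ satisfies a regularity condition, all uniformly in $\kappa$. We show that in three variables the algorithm, started from the identity matrix, can need $\kappa$ iterations to reach a fixed accuracy. This holds for all parameter values and for every deterministic scaling rule with values in a compact positive interval. When the shift in the secant equation is proportional to the gradient norm, it can need order $\kappa\epsilon^{-2}$ iterations to reach accuracy $\epsilon$, the same order as the bound for steepest descent. We then add periodic restarts, a lower bound on the shift and a quadratic term in the line search. For $m$ constraints, the resulting algorithm finds a point with KKT residual at most $\epsilon$ and constraint violation $O(1/\kappa)$ in $O(\epsilon^{-2}+m^2\kappa\log^2\kappa)$ iterations, independently of the dimension. For fixed $m$, this gives a quadratic penalty method of complexity $O(\epsilon^{-2})$ that uses only values and gradients of the penalty function. The bound fails if the restarts alone are removed.

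*Mathematics Subject Classification.* 90C30; 90C53; 90C60

*Keywords.* Modified BFGS method, Nonmonotone line search, Quadratic penalty function, Curved valley, Worst-case complexity, Restart

## 1. Introduction

We study the problem

$$\min_{x\in\mathbb R^n} f(x),\qquad f(x)=\phi(x)+\frac\kappa2\|c(x)\|^2,\tag{1}$$

where $\phi:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$ are smooth and $\kappa$ is large. This is the classical penalty approach to minimizing $\phi$ subject to $c=0$. It is also the standard model of a narrow curved valley, whose floor is the set $\{c=0\}$. Let $J$ be the Jacobian of $c$, so that $g=\nabla f=\nabla\phi+\kappa J^Tc$. The slope along the floor is measured by the KKT residual

$$r(x)=\min_{\lambda\in\mathbb R^m}\|\nabla\phi(x)+J(x)^T\lambda\|\le\|g(x)\|.\tag{2}$$

A point with $r(x)\le\epsilon$ and $\|c(x)\|\le\epsilon$ is called an $\epsilon$-KKT point.

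The curvature of $f$ is of order $\kappa$, so steepest descent from a feasible point reaches $\|g\|\le\epsilon$ in $O(\kappa\epsilon^{-2})$ iterations. Quasi-Newton methods are expected to do much better, because they learn the directions of large curvature. The classical BFGS method, however, can fail on nonconvex functions, as shown by Dai [5] and Mascarenhas [13]. Li and Fukushima [10] restored global convergence by adding a multiple of the step to the gradient difference. Xiao et al. [16] combined this update with the nonmonotone line search of Grippo et al. [8].

Amini, Bahrami and Amiri [1] inserted a scaling parameter into the update and used the line search of Zhang and Hager [17]. Faster progress in narrow curved valleys is one of their stated motives. They proved that their algorithm, N-MBFGS, satisfies $\liminf\|g(x_k)\|=0$. This leaves open how much it gains over steepest descent in such a valley.

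For convex functions the role of conditioning is better understood. Rodomanov and Nesterov [15] showed that the local superlinear convergence of BFGS begins after a number of iterations that is logarithmic in the condition number. Global bounds were given by Jin et al. [9] and by Rodomanov [14], who also used restarts. Ding et al. [6] obtained a sharp gradient bound without strong convexity, with an example whose dimension grows with the number of iterations. These results do not apply to (1), where $f$ is nonconvex and the directions of large curvature turn as the iterates move.

Conditioning also limits the known bounds for smooth penalty methods. For nonconvex constraints that satisfy a regularity condition, the first-order penalty method of Lin et al. [12] and the augmented Lagrangian method of Li et al. [11] find an $\epsilon$-KKT point with $O(\epsilon^{-3})$ gradient evaluations, up to logarithms. El Bourkhissi and Necoara [7] obtained $O(\epsilon^{-5/2})$ by linearizing $c$ inside the quadratic penalty. The order $\epsilon^{-2}$ of unconstrained optimization was reached by Cartis et al. [4] with a nonsmooth exact penalty, when the penalty parameters remain bounded. The last two methods solve subproblems built from the Jacobian.

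This paper proves two results, both under Assumptions H1 and H2 of Section 3.

* **N-MBFGS can pay the full factor $\kappa$** (Theorem 4.4). For $n=3$, $m=1$ and the identity as initial matrix, it can need $\kappa$ iterations to reach a fixed accuracy. With shift exponent one it can need order $\kappa\epsilon^{-2}$ iterations. No deterministic choice of the scaling parameter within a compact positive interval prevents this. The examples depend on $\kappa$, but their first and second derivatives are bounded uniformly in $\kappa$.
* **A restarted variant pays for $\kappa$ only additively** (Theorem 3.4). It also has a lower bound on the shift and a quadratic term in the line search. It reaches $r\le\epsilon$ and $\|c\|=O(1/\kappa)$ in $O(\epsilon^{-2}+m^2\kappa\log^2\kappa)$ iterations, for every $n$. For fixed $m$ it therefore finds an $\epsilon$-KKT point in $O(\epsilon^{-2})$ iterations, without separate access to $\phi$, $c$ or $J$. Theorem 4.4 shows that the additive bound fails without the restarts.

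We are not aware of an earlier $O(\epsilon^{-2})$ bound that is independent of $n$ and uses only values and gradients of (1). The upper bound uses the trace and determinant function of Byrd and Nocedal [2] in a metric adapted to the valley. The lower bound follows the general plan of [3, 5, 13], in which a run is prescribed first and a function is interpolated afterwards. Its new ingredient is a run in which the update accumulates outdated curvature faster than it removes it.

Section 2 describes the algorithms. Section 3 contains the upper bound and Section 4 the lower bounds. Conclusions are drawn in Section 5.

## 2. The Restarted Nonmonotone Modified BFGS Algorithm

A subscript $k$ denotes evaluation at $x_k$, and $s_k=x_{k+1}-x_k$, $y_k=g_{k+1}-g_k$. Norms are Euclidean or spectral. Given $\bar C>0$, $\mu>0$ and $\vartheta\ge0$, put

$$\omega_k=\max\{\vartheta,\|g_k\|\}^\mu,\qquad t_k=\bar C\omega_k+\max\Big\{\frac{-s_k^Ty_k}{\|s_k\|^2},0\Big\},\qquad y_k^*=y_k+t_ks_k.\tag{3}$$

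The update of [1] is

$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\tau_k\frac{y_k^*(y_k^*)^T}{s_k^Ty_k^*}.\tag{4}$$

We allow $\tau_k\in[\tau_{\min},\tau_{\max}]\subset(0,\infty)$ to be chosen by any deterministic rule from the iterates, function values and gradients computed so far. The reference values of [17] are given by $C_0=f_0$, $Q_0=1$ and

$$Q_{k+1}=\eta_kQ_k+1,\qquad C_{k+1}=\frac{\eta_kQ_kC_k+f_{k+1}}{Q_{k+1}},\qquad 0\le\eta_k\le\eta_{\max}<1.\tag{5}$$

A steplength $\alpha$ is accepted if

$$f(x_k+\alpha d_k)\le C_k+\sigma\alpha g_k^Td_k-\sigma'\omega_k\alpha^2\|d_k\|^2,\tag{6}$$

where $\sigma\in(0,1)$ and $\sigma'\ge0$. Quadratic terms of this kind are familiar from conjugate gradient methods [18].

**Algorithm R-MBFGS** (Restarted modified BFGS algorithm)

**Input.** A point $x_0$, a positive definite matrix $B_0$, the constants above, $\rho\in(0,1)$, $\beta>0$ and a restart period $R\in\mathbb N\cup\{\infty\}$.

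**Step 0.** Set $k=0$.

**Step 1.** If $g_k=0$, stop. If $R<\infty$ and $R$ divides $k$, reset $B_k=\beta\omega_kI$.

**Step 2.** Set $d_k=-B_k^{-1}g_k$.

**Step 3.** Let $\alpha_k$ be the first of $1,\rho,\rho^2,\dots$ that satisfies (6), and set $x_{k+1}=x_k+\alpha_kd_k$.

**Step 4.** Apply (3)–(5), increase $k$ by one and return to Step 1.

**Remark 2.1.** *N-MBFGS is the case $\vartheta=\sigma'=0$, $R=\infty$. We call $\sigma,\sigma',\rho,\bar C,\mu,\eta_{\max},\tau_{\min},\tau_{\max}$ the fixed parameters.*

**Remark 2.2.** *By (3),*

$$s_k^Ty_k^*=\max\{s_k^Ty_k,0\}+\bar C\omega_k\|s_k\|^2>0,\tag{7}$$

*so all $B_k$ are positive definite. By (5) and (6), $f_k\le C_k$. Hence the line search terminates, and $D_k:=-g_k^Ts_k>0$.*

## 3. Convergence Analysis

The following assumptions are made with a constant $L\ge1$.

**(H1)** On $\mathbb R^n$, the maps $\nabla\phi$ and $J$ are bounded in norm by $L$ and are Lipschitz continuous with constant $L$.

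**(H2)** We have $\|c(x_0)\|\le L$, and on the level set $\{x:f(x)\le f(x_0)\}$,

$$|\phi(x)|\le L,\qquad\|c(x)\|\le L\|J(x)^Tc(x)\|.$$

The last inequality is a regularity condition of the type used in [11, 12]. It holds if the rows of $J$ are uniformly linearly independent.

Throughout this section,

$$\kappa\ge2,\qquad\mu=1,\qquad\sigma'>0,\qquad1\le\vartheta\le\sqrt\kappa,\qquad m\log\kappa\le R<\infty.\tag{8}$$

The constants in $O(\cdot)$, $\lesssim$ and $\gtrsim$ depend only on $L$, $\beta$ and the fixed parameters. In particular, they do not depend on $n,m,\kappa,\vartheta,R$ or $\epsilon$. Put $e_k=C_k-f_{k+1}>0$, with $e_{-1}=0$ and $C_{-1}=C_0$.

**Lemma 3.1.** *Suppose that H1, H2 and (8) hold. For every iteration $k$ and every $s\in\mathbb R^n$,*

$$0\le C_k-f_k\le e_{k-1},\qquad C_k-C_{k+1}\ge(1-\eta_{\max})e_k,\tag{9}$$

$$1+\kappa\|c_k\|\lesssim\omega_k\lesssim\kappa,\tag{10}$$

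$$f(x_k+s)-f_k-g_k^Ts=\frac\kappa2\|c(x_k+s)-c_k\|^2+O(\omega_k\|s\|^2),\tag{11}$$

$$y_k=\kappa J_{k+1}^T(c_{k+1}-c_k)+O(\omega_k\|s_k\|),\tag{12}$$

$$\omega_k\|s_k\|^2+\kappa\|c_{k+1}-c_k\|^2\lesssim e_{k-1}+e_k.\tag{13}$$

*Proof.* From (5) we obtain $C_k-C_{k+1}=e_k/Q_{k+1}$ and $1\le Q_{k+1}\le1/(1-\eta_{\max})$. This gives (9), and shows that the iterates lie in the level set. There H2 yields

$$\kappa\|c_k\|\le L(\|g_k\|+L),\qquad\|c_k\|^2\le L^2+4L/\kappa.\tag{14}$$

Together with $\|g_k\|\le L+\kappa L\|c_k\|$, this proves (10).

The left side of (11) minus $\frac\kappa2\|c(x_k+s)-c_k\|^2$ equals

$$\big[\phi(x_k+s)-\phi_k-\nabla\phi_k^Ts\big]+\kappa c_k^T\big[c(x_k+s)-c_k-J_ks\big].$$

Similarly, the remainder in (12) is $\nabla\phi_{k+1}-\nabla\phi_k+\kappa(J_{k+1}-J_k)^Tc_k$. Both estimates now follow from H1 and (10).

Finally, (6) gives $\sigma D_k+\sigma'\omega_k\|s_k\|^2\le e_k$, and (9) gives $f_{k+1}-f_k\le e_{k-1}$. Inserting these bounds into (11) with $s=s_k$ proves (13). ∎

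A *cycle* consists of the iterations $i\le k<i+R$, where $R$ divides $i$. For a given cycle put

$$E=\sum_{k=i-1}^{i+R-1}e_k,\qquad A=\beta\omega_iI+\kappa J_i^TJ_i,\qquad\|v\|_A^2=v^TAv.$$

The cycle is called *calm* if

$$E\le\frac{\theta\,\omega_i^2}{\kappa R},\tag{15}$$

where $\theta\in(0,1]$ is a small constant. The next lemma shows that a calm cycle is well conditioned in the metric $A$.

**Lemma 3.2.** *Suppose that H1, H2 and (8) hold and that $\theta$ is sufficiently small. For every iteration $k$ of a calm cycle, $\omega_i/2\le\omega_k\le2\omega_i$ and*

$$\kappa\|J_k-J_i\|^2\lesssim\omega_i,\qquad s_k^Ty_k^*\gtrsim\|s_k\|_A^2,\qquad\|y_k^*\|_{A^{-1}}\lesssim\|s_k\|_A.\tag{16}$$

*If $\alpha_k<1$, then also $D_k\lesssim\|s_k\|_A^2$. The constants do not depend on $\theta$.*

*Proof.* Suppose that $\omega_i/2\le\omega_j\le2\omega_i$ for $i\le j\le k$. By (13), (15) and the Cauchy–Schwarz inequality,

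$$\sum_{j=i}^k\|s_j\|\lesssim\sqrt{\frac{RE}{\omega_i}}\le\sqrt{\frac{\theta\omega_i}\kappa},\qquad\kappa\sum_{j=i}^k\|c_{j+1}-c_j\|\lesssim\sqrt{\kappa RE}\le\sqrt\theta\,\omega_i.\tag{17}$$

Then (12) and (10) give $|\omega_{k+1}-\omega_i|\le\|g_{k+1}-g_i\|\lesssim\sqrt\theta\,\omega_i$. For small $\theta$, the bounds on $\omega_k$ and (17) therefore hold throughout the cycle by induction.

By (17) and H1, we have $\sqrt\kappa\|J(x)-J_i\|\lesssim\sqrt{\omega_i}$ on the polygonal path through $x_i,\dots,x_{i+R}$. This is the first estimate in (16). It also shows that, for every $v$,

$$\sqrt\kappa J_{k+1}v=\sqrt\kappa J_iv+O(\sqrt{\omega_i}\|v\|),\qquad\sqrt\kappa(c_{k+1}-c_k)=\sqrt\kappa J_is_k+O(\sqrt{\omega_i}\|s_k\|).$$

Hence (12) implies

$$|v^Ty_k|\lesssim\|v\|_A\|s_k\|_A,\qquad s_k^Ty_k\ge\frac\kappa2\|J_is_k\|^2-O(\omega_i\|s_k\|^2).$$

The second inequality and (7) give $s_k^Ty_k^*\gtrsim\|s_k\|_A^2$. The second inequality also gives $t_k\lesssim\omega_i$, so the first one yields the bound on $y_k^*$.

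If $\alpha_k<1$, the step $s_k/\rho$ was rejected. Since $C_k\ge f_k$,

$$\frac{1-\sigma}\rho D_k\le f(x_k+s_k/\rho)-f_k-g_k^Ts_k/\rho+\sigma'\omega_k\|s_k/\rho\|^2.$$

By (11), the right side is $O(\kappa\|J_ks_k\|^2+\kappa\|s_k\|^4+\omega_k\|s_k\|^2)$. By (16) and (17), this is $O(\|s_k\|_A^2)$. ∎

**Lemma 3.3.** *Suppose that H1, H2 and (8) hold. The constant $\theta$ can be fixed so that every calm cycle has $\omega_i\le2\vartheta$ and contains an index $k$ with*

$$\|g_k\|\le\vartheta,\qquad r(x_k)^2\lesssim\vartheta E/R.$$

*Proof.* Following [2], let

$$\psi(B)=\operatorname{tr}(A^{-1}B)-\log\det(A^{-1}B)-n\ge0.$$

At most $m$ eigenvalues of $A^{-1}B_i$ differ from one, and they lie in $[(1+L^2\kappa/\beta)^{-1},1]$. Thus $\psi(B_i)\lesssim m\log\kappa\le R$. Define

$$M_k=\frac{\|B_ks_k\|_{A^{-1}}^2}{s_k^TB_ks_k}=\frac{\alpha_k\|g_k\|_{A^{-1}}^2}{D_k},\qquad P_k=\frac{s_k^TB_ks_k}{\|s_k\|_A^2}=\frac{\alpha_kD_k}{\|s_k\|_A^2}.$$

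The Cauchy–Schwarz inequality gives $P_k\le M_k$. The update (4) multiplies the determinant by $\tau_ks_k^Ty_k^*/s_k^TB_ks_k$. Therefore (16) gives

$$\psi(B_{k+1})-\psi(B_k)\le O(1)-(M_k-\log P_k),$$

where $B_{i+R}$ is taken before it is reset. The numbers $M_k-\log P_k$ are positive, and their sum over the cycle is $O(R)$. So at least half of them are $O(1)$. For these indices, $M_k\lesssim1$ and $P_k\gtrsim1$.

For such an index, either $\alpha_k=1$, or Lemma 3.2 gives $\alpha_k=P_k\|s_k\|_A^2/D_k\gtrsim1$. In both cases $\|g_k\|_{A^{-1}}^2\lesssim D_k\le e_k/\sigma$. Consequently one of these indices satisfies

$$\|g_k\|_{A^{-1}}^2\lesssim E/R.\tag{18}$$

Since $\|A\|\lesssim\kappa$, (15) and (18) imply $\|g_k\|^2\lesssim\theta\omega_i^2$. Fix $\theta$ so small that this forces $\|g_k\|<\omega_i/2\le\omega_k$. Then $\omega_k=\vartheta$, so $\|g_k\|\le\vartheta$ and $\omega_i\le2\vartheta$.

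Let $v$ be the orthogonal projection of $g_k$ onto $\ker J_k$. Then $\|v\|=r(x_k)$, and (16) gives $\|v\|_A^2\lesssim\vartheta\|v\|^2$. The bound on $r(x_k)$ follows from (18) and $\|v\|^2=g_k^Tv\le\|g_k\|_{A^{-1}}\|v\|_A$. ∎

We can now prove the upper bound.

**Theorem 3.4.** *Suppose that H1, H2 and (8) hold, and let $\epsilon>0$. Within*

$$O\Big(\frac\vartheta{\epsilon^2}+R^2\Big(\frac\kappa{\vartheta^2}+\log\kappa\Big)\Big)\tag{19}$$

*iterations, Algorithm R-MBFGS generates an iterate with $r(x_k)\le\epsilon$ and $\|c(x_k)\|\le L(L+\vartheta)/\kappa$. The constant in (19) depends only on $L$, $\beta$ and the fixed parameters.*

*Proof.* By (14), it suffices to bound the number of cycles completed before the first iterate with $r(x_k)\le\epsilon$ and $\|g_k\|\le\vartheta$. By (15) and Lemma 3.3, each of these cycles satisfies

$$E\gtrsim E_*:=\min\Big\{\frac{R\epsilon^2}\vartheta,\ \frac{\vartheta^2}{\kappa R}\Big\}.$$

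Moreover, (9) gives

$$C_{i-1}-C_{i+R}\ge(1-\eta_{\max})E.\tag{20}$$

Consider first a cycle with $C_i\ge K_1$, where $K_1\ge4L$ is a large constant. If $f_i\le C_i/2$, then $E\ge e_{i-1}\ge C_i/2$ by (9). Otherwise $\kappa\|c_i\|^2\ge C_i-2L\ge C_i/2$. For $K_1$ large, (14) then gives

$$\|g_i\|\ge\frac{\sqrt{\kappa C_i}}{2L}>2\sqrt\kappa\ge2\vartheta.$$

By Lemma 3.3 the cycle is not calm, and so $E\gtrsim C_i/R$.

In either case, (20) shows that $C_{i+R}\le C_{i-1}/(1+b/R)$ for a constant $b>0$. The sequence $\{C_k\}$ is nonincreasing and $C_0\lesssim\kappa$. Applying the last inequality to every second cycle, we see that there are $O(R\log\kappa)$ cycles with $C_i\ge K_1$.

After one further cycle, all reference values in (20) lie in $[-L,K_1]$. Each $e_k$ is counted in at most two cycles, so the sum of $E$ over the remaining cycles is $O(1)$. Hence there are $O(1/E_*)$ of them. Multiplying the number of cycles by $R$ gives (19). ∎

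**Corollary 3.5.** *Let $0<\epsilon\le1/2$, $\mu=1$, $\sigma'>0$ and $R=\lceil m\log\kappa\rceil$, and suppose that H1 and H2 hold.*

*(a) If $\vartheta=1$ and $\kappa=L(L+1)/\epsilon$, an $\epsilon$-KKT point is generated within $O(\epsilon^{-2}+m^2\epsilon^{-1}\log^2(1/\epsilon))$ iterations.*

*(b) If $\kappa\ge2$ and $\vartheta=\max\{1,(\kappa\epsilon^2)^{1/3}\}$, the bound (19) is $O(\epsilon^{-2}+m^2\kappa^{1/3}\epsilon^{-4/3}\log^2\kappa)$.*

*Proof.* Both choices satisfy (8), and the bounds follow by substitution in Theorem 3.4. ∎

**Remark 3.6.** Each iteration uses one gradient and, on average, $O(\log(R\kappa))$ function values. Indeed, (7), (10) and (12) show that every rank-one term added in (4) has norm $O(\kappa^2)$. So $\|B_k\|\lesssim R\kappa^2$, and the first $j$ updates of a cycle raise $\log\det B$ by at most $O(j\log\kappa)$. If $\alpha_k<1$, the rejected step and (11) give $D_k\lesssim\kappa\|s_k\|^2$. Thus $1/\alpha_k\lesssim R\kappa^2\det B_{k+1}/\det B_k$ in all cases, and the claim follows by summing logarithms.

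## 4. Slow Examples without Restarts

In this section $R=\infty$, $n=3$ and $m=1$, while $\mu>0$ and $\sigma'\ge0$ are arbitrary. Implied constants now depend only on the fixed parameters, and $a\asymp b$ means $a\lesssim b\lesssim a$. Points are written as $x=(\xi,z)\in\mathbb R^2\times\mathbb R$.

The iterates will move almost parallel to the $z$-axis, along which $\phi$ decreases very slowly. Short and long steps alternate. Each short step climbs slightly up the wall of the valley, and so adds a large curvature to $B_k$ in the direction of the normal. This normal swings back and forth in the $\xi$-plane. As a result, $B_k$ becomes large on the whole plane, which also contains a direction of substantial descent along the floor.

We first treat the normalized situation

$$p\in(0,1],\quad\vartheta\in[0,1],\quad\max\{p,\vartheta\}=1,\quad\kappa\ge p^{-2},\quad1\le N\le(\kappa/p)^2,\quad B_0=\beta I,\tag{21}$$

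where $N$ is an integer. For $k\ge1$ put

$$a_k=\max\{k^{-3/4},\sqrt{p/\kappa}\},\qquad p_k=\max\{p,a_k^{2/3}\},\qquad\gamma_k=p_k/a_k\ge1.$$

The first two sequences are nonincreasing and the third is nondecreasing. Each changes by at most a factor two between $k$ and $2k$. For $k\le N$, (21) gives

$$k^{-3/4}\le a_k\le k^{-1/4},\qquad k^{1/12}\le\gamma_k\le k^{3/4},\qquad k^{-1/2}\le p_k\le\min\{1,\kappa a_k^2\}.\tag{22}$$

We run (3) and (4) with unit steps on prescribed data. Start at $x_0=0$ with $f_0=0$ and $g_0=g_1=(0,0,-1)$, and prescribe

$$f_{k+1}=f_k-D_k-\sigma'\omega_k\|s_k\|^2.\tag{23}$$

Write $s_k=\ell_k(v_k,1)$ with $v_k\in\mathbb R^2$; Lemma 4.2 will show that $\ell_k>0$. Let $\Lambda\ge4$ be a constant and let $\nu_k=(\sin z_k,1)$. For $k\ge2$ prescribe

$$g_k=(G_k,\,-h_k-G_k^Tv_{k-1}),\qquad
\begin{cases}G_k=(p/\Lambda,0),\quad h_k=a_k/\Lambda,&k\text{ even},\\ G_k=(p/\Lambda,0)+p_k\nu_k,\quad h_k=a_k,&k\text{ odd}.\end{cases}\tag{24}$$

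The formula for $g_k$ also holds for $k=0,1$ if we put $G_0=G_1=0$, $h_0=h_1=1$ and $v_{-1}=0$.

Let $q_k=s_k^Ty_k^*/\ell_k^2$, let $Y_k\in\mathbb R^2$ consist of the first two components of $y_k^*$, and let $S_k$ be the leading $2\times2$ block of $B_k-g_kg_k^T/D_k$. Direct computation gives

$$\ell_0=\frac1\beta,\quad q_0=\bar C,\quad B_1=\operatorname{diag}(\beta,\beta,\tau_0\bar C),\quad\ell_1=D_1=\frac1{\tau_0\bar C},\quad v_0=v_1=0,\quad S_1=\beta I.$$

**Lemma 4.1.** *Suppose that $\ell_k>0$, and write $s_{k+1}=\ell_{k+1}(v_k,1)+(w_k,0)$. Then*

$$S_kw_k=-G_{k+1}-\frac{h_{k+1}}{q_k\ell_k}Y_k,\qquad\ell_{k+1}=\frac{h_{k+1}}{\tau_kq_k}-\frac{Y_k^Tw_k}{q_k\ell_k},\qquad D_{k+1}=h_{k+1}\ell_{k+1}-G_{k+1}^Tw_k,\tag{25}$$

$$S_{k+1}=S_k+\frac{\tau_kY_kY_k^T}{q_k\ell_k^2}-\frac{G_{k+1}G_{k+1}^T}{D_{k+1}}.\tag{26}$$

*Proof.* Since $B_ks_k=-g_k$, the first two terms of (4) equal $B_k-g_kg_k^T/D_k$. This gives (26). That matrix annihilates $(v_k,1)$, and $g_{k+1}^T(v_k,1)=-h_{k+1}$ by (24). Taking the inner product of $B_{k+1}s_{k+1}=-g_{k+1}$ with $(v_k,1)$, we obtain

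$$\tau_k(y_k^*)^Ts_{k+1}=h_{k+1}\ell_k.$$

The first two rows of $B_{k+1}s_{k+1}=-g_{k+1}$ now give the first identity in (25). The second follows from $(y_k^*)^Ts_{k+1}=\ell_{k+1}q_k\ell_k+Y_k^Tw_k$, and the third from the definition of $D_{k+1}$. ∎

**Lemma 4.2.** *There are constants $\Lambda$ and $\beta_0\ge1$, depending only on the fixed parameters, with the following property. If (21) holds and $\beta\ge\beta_0$, then for $1\le k\le N$,*

$$\ell_k\asymp a_k,\qquad D_k\asymp a_k^2,\qquad\omega_k\lesssim1,\qquad\|v_k\|\le1,\qquad\|v_k-v_{k-1}\|\lesssim a_k.$$

*Proof.* We show by induction on $k$ that, for $1\le j\le k$,

$$\|v_j\|\le\delta,\qquad\frac12\le\frac{\tau_{j-1}q_{j-1}\ell_j}{h_j}\le2,\qquad\frac12\le\frac{D_j}{h_j\ell_j}\le2.\tag{27}$$

The numbers $\Lambda$, $\delta\le1$ and $\beta_0$ will be chosen in this order. Until then, implied constants are independent of all three, except that a subscript $\Lambda$ allows dependence on $\Lambda$. For $k=1$ both ratios in (27) equal one. Assume (27) for some $k<N$.

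*Sizes of the steps.* Let $1\le j\le k$. By (24), $\|g_j\|\lesssim1$. For odd $j$ we have $\|g_j\|\ge p$, so $\omega_j\asymp1$ by (21). For even $j$,

$$\omega_j\asymp\max\{\vartheta,(p+a_j)/\Lambda\}^\mu\in[\Lambda^{-\mu},1].\tag{28}$$

Next, $s_j^Ty_j=D_j-h_{j+1}\ell_j$. For even $j$ this is nonpositive, because $h_{j+1}\ge2h_j$. Then (7) gives $q_j\asymp\omega_j\lesssim1$. For odd $j$ it is at most $D_j\lesssim q_{j-1}\ell_j^2$, and (7) gives $q_j\asymp1$. By (27),

$$\ell_j\asymp\frac{a_j}\Lambda,\quad D_j\asymp\frac{a_j^2}{\Lambda^2}\quad(j\text{ even}),\qquad\qquad\ell_j\asymp\frac{a_j}{\omega_{j-1}},\quad D_j\asymp\frac{a_j^2}{\omega_{j-1}}\quad(j\text{ odd}).\tag{29}$$

In particular $t_j\le\bar C\omega_j+h_{j+1}/\ell_j=O_\Lambda(1)$, and therefore

$$Y_j=G_{j+1}-G_j+t_j\ell_jv_j=G_{j+1}-G_j+O_\Lambda(\delta a_j).\tag{30}$$

*Growth of $S_k$.* We claim that

$$S_k\succeq\tfrac12(\beta+k\gamma_k^2)I.\tag{31}$$

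By (24) and (29), $\|G_j\|^2/D_j\lesssim\gamma_j^2$ for both parities of $j$. So the terms subtracted in (26) up to index $k$ have total norm at most $K_2k\gamma_k^2$, with $K_2$ independent of $\Lambda$.

To bound the added terms from below, consider the points $z_j$ with $j$ odd and $k/2\le j\le k$. By (28) and (29), the gaps between consecutive points are all $\asymp\Delta$ for a single number $\Delta\asymp_\Lambda a_k$. By (22), $\Delta\lesssim_\Lambda k^{-1/4}$ and $k\Delta\gtrsim_\Lambda k^{1/4}$.

Hence there is $k_0=k_0(\Lambda)\ge6$ such that, for $k\ge k_0$, these points span $\gtrsim k\Delta$ full periods of the sine, and every interval of length $2\pi/3$ in their span contains $\gtrsim1/\Delta$ of them. Thus $\gtrsim k$ of these indices have $\sin z_j\ge1/2$, and $\gtrsim k$ of them have $\sin z_j\le-1/2$.

Let $u\in\mathbb R^2$ be a unit vector. For one of these two classes, the two terms of $u^T\nu_j=u_1\sin z_j+u_2$ never have opposite signs, so $|u^T\nu_j|\ge1/2$. For $j$ in that class, (30) gives $|u^TY_{j-1}|\ge p_j/4$, provided that $\delta$ is small in terms of $\Lambda$. Also $q_{j-1}\ell_{j-1}^2\lesssim a_j^2/\Lambda^2$ by (29). Keeping only these added terms in (26), we find

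$$u^TS_ku\ge\beta+(b\Lambda^2-K_2)k\gamma_k^2\qquad(k\ge k_0),$$

where $b>0$ is independent of $\Lambda$. Fix $\Lambda$ with $b\Lambda^2\ge K_2+1$, and then fix $\delta$ and $k_0$. This proves (31) for $k\ge k_0$. For $k<k_0$ we have $k\gamma_k^2\le k_0^{5/2}$, so (31) holds if $\beta_0$ is large. From now on, implied constants may depend on $\Lambda$.

*The next step.* By (25), (30) and (31),

$$\|w_k\|\lesssim\frac{p_k}{\beta+k\gamma_k^2}.$$

In the formulas (25) for $\ell_{k+1}$ and $D_{k+1}$, the terms that contain $w_k$ are therefore $O(\varepsilon_ka_k)$ and $O(\varepsilon_ka_k^2)$, respectively, where

$$\varepsilon_k=\frac{\gamma_k^2}{\beta+k\gamma_k^2}\le\min\Big\{\frac{k^{3/2}}\beta,\frac1k\Big\}\le\beta^{-2/5}.$$

Since $h_{k+1}\asymp a_k$ and $q_k\asymp1$, both ratio bounds in (27) hold for $j=k+1$ when $\beta_0$ is large. Furthermore,

$$\|v_{k+1}-v_k\|=\frac{\|w_k\|}{\ell_{k+1}}\lesssim\frac{\gamma_k}{\beta+k\gamma_k^2}\le\min\Big\{\frac{k^{3/4}}\beta,\ k^{-13/12}\Big\}.$$

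The same bound holds at all earlier indices. By dominated convergence, the sum of the right side over $k\ge1$ tends to zero as $\beta\to\infty$. Hence $\|v_{k+1}\|\le\delta$ when $\beta_0$ is large, which completes the induction.

The estimates (28) and (29) now hold up to index $N$. Finally, $\|v_{k+1}-v_k\|\lesssim1/(k\gamma_k)=a_k/(kp_k)\le a_k$ by (22). ∎

**Lemma 4.3.** *There is a constant $K\ge2$, depending only on the fixed parameters, with the following property. If (21) holds and $\beta\ge K$, there are $\phi,c\in C^\infty(\mathbb R^3)$ such that:*

*(i) H1 holds with $L=K$, and $\|\nabla c\|\ge1$ and $|\phi|\le K(1+Np/\kappa)$ everywhere;*

*(ii) $c(0)=0$, and the level set $\{f\le f(0)\}$ is bounded;*

*(iii) the algorithm with $R=\infty$, started at $x_0=0$, has $r(x_k)\ge p/K$ for $0\le k\le N$.*

*Proof.* We use the following interpolation. Suppose that values $u_k$ and slopes $u_k'=O(1)$ are given at $z_0<\dots<z_N$, with

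$$u_{k+1}'-u_k'=O(\ell_k),\qquad u_{k+1}-u_k-u_k'\ell_k=O(\ell_k^2).\tag{32}$$

Let $T_k(z)=u_k+u_k'(z-z_k)$, and let $\chi$ be a fixed smooth function that equals zero on $(-\infty,1/3]$ and one on $[2/3,\infty)$. On $[z_k,z_{k+1}]$ put

$$u(z)=T_k(z)+\chi\Big(\frac{z-z_k}{\ell_k}\Big)\big(T_{k+1}(z)-T_k(z)\big).$$

Join $T_0$ and $T_N$ in the same way to the constants $u_0$ and $u_N$ over intervals of length one. The resulting function is smooth on $\mathbb R$, matches the data, and has $u',u''=O(1)$.

Apply this to three functions with the following data:

* $X=(X_1,X_2)$, where $X(z_k)$ is the $\xi$-part of $x_k$ and $X'(z_k)=v_{k-1}$;
* $\zeta$, where $\zeta(z_k)=p_k/\kappa$ for odd $k\ge3$, $\zeta(z_k)=0$ for the other $k$, and $\zeta'(z_k)=0$;
* $\Phi$, where $\Phi(z_k)=f_k-\frac\kappa2\zeta(z_k)^2$ and $\Phi'(z_k)=-h_k$.

For $k\ge1$, condition (32) follows from Lemma 4.2, (23) and the inequalities $p_k^2/\kappa\le p_k/\kappa\le a_k^2$. For $k=0$, the only nonzero expression in (32) is $f_1-f_0+\ell_0=-\sigma'\ell_0^2$. Moreover,

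$$|\Phi|\lesssim1+\sum_{k=1}^Na_k^2\lesssim1+Np/\kappa.$$

For $\xi=(\xi_1,\xi_2)$ define

$$\phi(\xi,z)=\Phi(z)+\frac p\Lambda\,\chi\Big(\frac{z-z_1}{\ell_1}\Big)\sin\big(\xi_1-X_1(z)\big),$$

$$c(\xi,z)=\xi_2-X_2(z)+\sin z\,\sin\big(\xi_1-X_1(z)\big)+\zeta(z).$$

The first and second derivatives of both functions are $O(1)$. Also $\partial c/\partial\xi_2=1$ and $c(0)=0$. To make the level set bounded, replace $\phi$ by $\tilde\chi\phi+1-\tilde\chi$. Here $\tilde\chi:\mathbb R^3\to[0,1]$ is smooth, has compact support, equals one near $x_0,\dots,x_N$, and varies so slowly that the derivative bounds persist. This proves (i) and (ii).

At $x_k$ we have $c=\zeta(z_k)$ and $\nabla c=(\nu_k,-\nu_k^Tv_{k-1})$. It follows that the value and gradient of $\phi+\frac\kappa2c^2$ at $x_k$ are exactly those in (23) and (24). Since $C_k\ge f_k$, (23) shows that every unit step passes the test (6). Hence the algorithm generates $x_0,\dots,x_N$.

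For $k\ge2$, the first two components of $\nabla\phi+\lambda\nabla c$ at $x_k$ are $(p/\Lambda,0)+\lambda\nu_k$. Their norm is at least $p/(\Lambda\|\nu_k\|)\ge p/(2\Lambda)$. For $k=0,1$, the third component equals $-1$. This proves (iii). ∎

**Theorem 4.4.** *Let the fixed parameters be given. There are positive constants $L$, $K$ and $\epsilon_0$ with the following property. For every rule for $\tau_k$ as in Section 2, and in each case below, there is a problem (1) with $n=3$ and $m=1$ on which the stated bound holds. This problem has $C^\infty$ data, a feasible starting point and a bounded initial level set, and it satisfies H1 and H2 with constant $L$.*

*(a) Let $\kappa\ge1$. N-MBFGS with $B_0=I$ has $r(x_k)>\epsilon_0$ for all $k\le\kappa$.*

*(b) Let $\mu=1$, $\kappa\ge1$ and $0<\epsilon\le\epsilon_0$. N-MBFGS with $B_0=I$ has $r(x_k)>\epsilon$ for all $k\le\kappa/(2K\epsilon)^2$.*

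*(c) Let $0<\epsilon\le\epsilon_0$, $\kappa\ge\epsilon^{-2}$ and $\beta\ge K$. R-MBFGS with $\vartheta=1$, $R=\infty$ and $B_0=\beta I$ has $r(x_k)>\epsilon$ for all $k\le\kappa/(2K\epsilon)$.*

*Proof.* Take $K$ from Lemma 4.3. For (c), apply that lemma with $p=2K\epsilon\le1$ and $N=\lfloor\kappa/p\rfloor$. Then $|\phi|\le2K$ and $r(x_k)\ge2\epsilon$.

For (a) and (b), let $0<H\le K^{-1/\mu}$. Apply Lemma 4.3 with $\vartheta=0$, $p=1$, $\beta=H^{-\mu}$ and penalty parameter $\tilde\kappa=\kappa H^{-\mu}$. Denote the resulting functions by $\tilde\phi$ and $\tilde c$, and put

$$W=H^{1-\mu},\qquad\phi(x)=HW\tilde\phi(x/W),\qquad c(x)=W\tilde c(x/W).$$

Then $f(x)=HW\tilde f(x/W)$. Formulas (3)–(6) are preserved when steps are multiplied by $W$, gradients by $H$, function values by $HW$ and matrices by $H^\mu$. We transport the rule for $\tau_k$ by the same scaling. So N-MBFGS with $B_0=I$, applied to $f$, has $r(x_k)\ge H/K$ for $k\le N$.

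For (a), take $H=K^{-1/\mu}$, $N=\lceil\kappa\rceil\le\tilde\kappa$ and $\epsilon_0<H/K$. The bounds on $\phi$ and on the derivatives of $\phi$ and $c$ are independent of $\kappa$.

For (b), take $H=2K\epsilon\le1/K$ and $N=\lfloor\kappa/H^2\rfloor\le\tilde\kappa^2$. Now $W=1$, so the derivative bounds persist, and $|\phi|\le HK(1+1/H)\le2K$. ∎

**Remark 4.5.** By (2), the same lower bounds hold for $\|g_k\|$. All steps in these runs are unit steps that satisfy the monotone Armijo condition. Parts (a) and (b) therefore remain true if the line search is replaced by Armijo backtracking or by the rule of [8].

**Remark 4.6.** Part (c) isolates the effect of restarting. Take $\mu=\vartheta=1$, $\sigma'>0$, $\beta=K$ and $\kappa=\epsilon^{-2}$. With $R=\infty$, the algorithm needs at least a constant times $\epsilon^{-3}$ iterations to reach $r\le\epsilon$ on the example. With $R=\lceil\log\kappa\rceil$ it starts from the same matrix, since $\omega_0=1$, and by Theorem 3.4 it needs only $O(\epsilon^{-2}\log^2(1/\epsilon))$ iterations.

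## 5. Conclusions

On regular quadratic penalty functions, N-MBFGS does not in general remove the cost of ill-conditioning. In three variables it can need $\kappa$ iterations for a fixed accuracy, and for $\mu=1$ it can need order $\kappa\epsilon^{-2}$ iterations. The cause is curvature that was correct when it was learned and became wrong when the valley turned. Neither bounded scaling of the secant term nor a nonmonotone line search prevents this.

Restarting every $\lceil m\log\kappa\rceil$ iterations, together with a lower bound on the shift and a quadratic term in the line search, gives $O(\epsilon^{-2}+m^2\kappa\log^2\kappa)$ iterations in any dimension. This bound concerns the KKT residual rather than the gradient of the penalty function, and no superlinear convergence is claimed.

The slow examples have uniformly bounded second derivatives, but their third derivatives and the length of their paths are not bounded uniformly in $\kappa$. Whether order $\kappa$ iterations can also be needed for one fixed analytic pair $\phi,c$ remains open.

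## References

[1] K. Amini, S. Bahrami and S. Amiri, A nonmonotone modified BFGS algorithm for nonconvex unconstrained optimization problems. Filomat 30(5) (2016) 1283–1296.

[2] R.H. Byrd and J. Nocedal, A tool for the analysis of quasi-Newton methods with application to unconstrained minimization. SIAM J. Numer. Anal. 26 (1989) 727–739.

[3] C. Cartis, N.I.M. Gould and Ph.L. Toint, On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems. SIAM J. Optim. 20 (2010) 2833–2852.

[4] C. Cartis, N.I.M. Gould and Ph.L. Toint, On the evaluation complexity of composite function minimization with applications to nonconvex nonlinear programming. SIAM J. Optim. 21 (2011) 1721–1739.

[5] Y.H. Dai, Convergence properties of the BFGS algorithm. SIAM J. Optim. 13 (2002) 693–701.

[6] L. Ding, Q. Jin, J. Yang and B. Zhou, On the complexity of the BFGS method for smooth convex optimization without strong convexity. arXiv:2608.16009 (2026).

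[7] L. El Bourkhissi and I. Necoara, Complexity of linearized quadratic penalty for optimization with nonlinear equality constraints. J. Global Optim. (2025).

[8] L. Grippo, F. Lampariello and S. Lucidi, A nonmonotone line search technique for Newton's method. SIAM J. Numer. Anal. 23 (1986) 707–716.

[9] Q. Jin, R. Jiang and A. Mokhtari, Non-asymptotic global convergence analysis of BFGS with the Armijo–Wolfe line search. Adv. Neural Inf. Process. Syst. 37 (2024) 16810–16851.

[10] D.H. Li and M. Fukushima, A modified BFGS method and its global convergence in nonconvex minimization. J. Comput. Appl. Math. 129 (2001) 15–35.

[11] Z. Li, P.-Y. Chen, S. Liu, S. Lu and Y. Xu, Rate-improved inexact augmented Lagrangian method for constrained nonconvex optimization. Proc. AISTATS, PMLR 130 (2021).

[12] Q. Lin, R. Ma and Y. Xu, Complexity of an inexact proximal-point penalty method for constrained smooth non-convex optimization. Comput. Optim. Appl. 82 (2022) 175–224.

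[13] W.F. Mascarenhas, The BFGS method with exact line searches fails for non-convex objective functions. Math. Program. 99 (2004) 49–61.

[14] A. Rodomanov, Global complexity analysis of BFGS. arXiv:2404.15051 (2024).

[15] A. Rodomanov and Yu. Nesterov, New results on superlinear convergence of classical quasi-Newton methods. J. Optim. Theory Appl. 188 (2021) 744–769.

[16] Y. Xiao, H. Sun and Z. Wang, A globally convergent BFGS method with nonmonotone line search for non-convex minimization. J. Comput. Appl. Math. 230 (2009) 95–106.

[17] H. Zhang and W.W. Hager, A nonmonotone line search technique and its application to unconstrained optimization. SIAM J. Optim. 14 (2004) 1043–1056.

[18] L. Zhang, W. Zhou and D.H. Li, Global convergence of a modified Fletcher–Reeves conjugate gradient method with Armijo-type line search. Numer. Math. 104 (2006) 561–572.
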